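# A Short Proof That Rational Stochastic Networks Compute BPP/log\*

Claude

*Autonomous unpublished manuscript*

Siegelmann showed that recurrent networks with rational weights and coins of arbitrary real bias recognize, in polynomial time, exactly the class BPP/log\*. We give a short proof from the definitions. Earlier proofs import a simulation of Turing machines by networks. Here the simulation comes from one formula, which lets the weights of a network depend on its Boolean neurons at no cost in time. A single encoding, which reads a binary sequence as a decimal fraction, then stores both a tape in a neuron and the advice in a coin. The only probabilistic tools are Chebyshev's inequality and the union bound. The same formula also serves for the companion theorems on integer and real weights.

## 1. INTRODUCTION

A coin whose bias is a real number holds infinitely many bits, but polynomially many tosses reveal only logarithmically many of them. The main theorem of [Sie99] turns this observation into an exact description of the power of stochastic networks with rational weights. A complete proof has two tasks. It must trade coins for advice, and it must make a network carry out an algorithm while input and random bits keep arriving. The second task is the heavier one, and it is usually delegated to other papers. We do both in full.

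### 1.1. *Analog Recurrent Networks*

A *network* has finitely many neurons, with values $x(t)\in[0,1]^N$, and finitely many binary input lines $u(t)$. It evolves by

$$x(0)=0,\qquad x(t+1)=\sigma\bigl(Ax(t)+Bu(t)+c\bigr),\tag{1}$$

where $\sigma(\xi)=\min(1,\max(0,\xi))$ acts on each coordinate. Thus every neuron applies $\sigma$ to a fixed affine function of the neurons and the lines. The entries of $A$, $B$ and $c$ are the *weights*.

### 1.2. *Main Results*

The obstacle to programming a network is that (1) applies the same map at every step, whereas a program branches. Lemma 5.1 removes this obstacle. We keep one copy of the state for each branch, and silence the wrong copies by subtracting a multiple of a Hamming distance. That distance is affine in the bits being tested, so the test needs no neurons. The true state is the sum of the copies, which is also affine, so collecting the result needs no neurons either.

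A network therefore follows a Turing machine step for step. There are no layers to synchronize, no buffers for the incoming streams, and no compiler. The rest of the proof is one variance computation and one coupling. Table I compares it with the original argument.

**TABLE I.** The Steps of the Proof

| Task | In [Sie99] | Here |
|---|---|---|
| Run a machine on a network | Simulation of [SS95] and compiler of [Sie96], both cited | Formula (3), proved |
| Recover advice from a coin | Estimate the binary expansion of the bias | Round the number of heads |
| Obtain fair bits | Truncated von Neumann procedure, with error analysis | Use a second line |
| Replace coins by advice | Likelihood ratios | Union bound |

### 1.3. *Earlier Proofs*

The simulation of machines by networks is due to Siegelmann and Sontag [SS95]. From them we take the storage of stacks in a Cantor set and the use of saturation as a gate. Their basic construction spends several network steps on each machine step, and they reach real time by refining the encoding. The simplified construction of Chung and Siegelmann [CS21] also uses several steps, as does its probabilistic version [NSDC23], which is presented in base ten. Recent versions [MJL+26, YG26] apply a multilayer circuit at each step. Cabessa and Strozecki [CS23], who refine Siegelmann's theorem, take the simulation from [SS95].

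Two constructions are particularly close to Lemma 5.1. Minsky's simulation of finite automata [Min67] has one Boolean neuron for each pair of a state and a letter. Carmantini et al. [CGDR15] have analog units for each branch of a piecewise affine map, with one further layer to select the branch and another to collect the result. Lemma 5.1 extends Minsky's idea to analog values and dispenses with both further layers. This lemma, and the short route from it to the theorem, are our contribution.

The probabilistic ideas are known. Estimating the bias by Chebyshev's inequality is already in [Sie99]. That step needs care, because close numbers such as $0.0111\ldots$ and $0.1000\ldots$ need not share their leading binary digits. The remedy is to place the bias in a Cantor set, as in the work of Beggs, Costa, Tucker and their coauthors on machines with physical oracles [BCLT08, BCCT17]. Dimitrijevs and Yakaryılmaz [DY18] read the encoded bits directly from the number of heads. The coupling is standard; see [FD26] for a recent use in a related setting.

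### 1.4. *Organization of the Paper*

Sections 2 and 3 fix the definitions, and Section 4 states the theorems. Sections 5 and 6 contain the whole proof of the main theorem. The last two sections are supplements: Section 7 treats integer and real weights, and Section 8 compares two conventions on advice.

## 2. PRELIMINARIES: ADVICE CLASSES

Languages are subsets of $\{0,1\}^+$, and $n$ is the length of the input word $w$.

**DEFINITION 2.1.** A language $L$ is in BPP/log\* if there are a polynomial-time Turing machine $\mathcal M$ with a fair coin, a constant $\varepsilon<\frac12$, and binary strings $v(1),v(2),\ldots$ such that:

1. $|v(n)|=O(\log n)$, and $v(n)$ is a prefix of $v(n+1)$.
2. For all $m\ge |w|$, the machine $\mathcal M$ on input $\langle w,v(m)\rangle$ decides whether $w\in L$ with error probability at most $\varepsilon$.

Majority voting makes $\varepsilon$ as small as desired. We do not assume that the length $|v(n)|$ is computable.

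The error bound is required only for the given advice strings. This is the class for which the proof in [Sie99] is carried out. It is also the convention for machines with advice in [CS23], and it is written BPP//log\* in [BCCT17]. Read literally, the general definition of advice classes in [Sie99] would demand bounded error on wrong advice too. Neither that proof nor ours puts the network languages in that possibly smaller class. Section 8 shows that doing so is equivalent to settling a separate question about BPP.

## 3. STOCHASTIC NETWORKS

We use the input and output convention of [SS95]. The word $w$ arrives on a data line at times $0,\ldots,n-1$, while a validation line carries 1. Afterwards both lines carry 0. Two output neurons stay at 0 until the network answers. At that moment the first becomes 1 and the second holds the answer bit.

**DEFINITION 3.1.** A *stochastic network* has $s$ further input lines, with real parameters $p_1,\ldots,p_s\in[0,1]$. At each time the $i$th line carries 1 with probability $p_i$, and all these bits are independent.

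**DEFINITION 3.2.** Such a network *$\varepsilon$-recognizes $L$ in time $T$* if, for each $w$, all runs answer at the same time, this time is at most $T(n)$, and the answer is wrong with probability less than $\varepsilon$.

We write $\text{S-net}_Z$, $\text{S-net}_Q$ and $\text{S-net}_R$ for the classes of languages so recognized, for some $\varepsilon<\frac12$, with integer, rational and real weights. The deterministic class for real weights is $\text{net}_R$. Time bounds appear in brackets.

## 4. THE MAIN RESULTS

All three theorems are Siegelmann's, and we keep the numbering of [Sie99]. The second is the main theorem.

**THEOREM 1.** $\text{S-net}_Z$ *is the class of regular languages.*

**THEOREM 2.** $\text{S-net}_Q[\mathrm{poly}]=\mathrm{BPP}/\mathrm{log}^*$. *Each language in this class is $\varepsilon$-recognized in polynomial time, with rational weights, for every $\varepsilon>0$.*

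**THEOREM 3.** $\text{net}_R[T]\subseteq\text{S-net}_R[T]\subseteq\text{net}_R[O(n^2+nT(n))]$.

## 5. SWITCHED NETWORKS

Consider a vector $y(t)\in[0,1]^d$ driven by binary lines $u(t)$. Suppose that certain fixed coordinates of $y$ take only the values 0 and 1. Let $\beta(t)\in\{0,1\}^m$ list these coordinates together with the bits $u(t)$. We call $y$ a *switched network* if

$$y(0)=0,\qquad y(t+1)=\sigma\bigl(f_{\beta(t)}(y(t))\bigr),\tag{2}$$

where $f_\tau:\mathbb R^d\to\mathbb R^d$ is an affine map for each $\tau\in\{0,1\}^m$.

**LEMMA 5.1.** *For every switched network there is an ordinary network, with a block $z_\tau$ of $d$ neurons for each $\tau$, such that $\sum_\tau z_\tau(t)=y(t)$ for all $t$. Its weights are rational, or integers, if the coefficients of the maps $f_\tau$ are.*

*Proof.* Let $K$ be a positive integer that bounds every coordinate of every $f_\tau$ on $[0,1]^d$. For fixed $\tau$, the Hamming distance

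$$\Delta_\tau(\beta)=\sum_{j:\,\tau_j=0}\beta_j+\sum_{j:\,\tau_j=1}(1-\beta_j)$$

is affine in $\beta$. Define

$$z_\tau(t+1)=\sigma\bigl(f_\tau(y)-K\Delta_\tau(\beta)\,\mathbf 1\bigr).\tag{3}$$

Here $\mathbf 1$ is the all-ones vector, $y$ abbreviates the sum of all blocks at time $t$, and $\beta$ abbreviates the designated coordinates of that sum together with $u(t)$. The argument of $\sigma$ is affine in the neurons and the lines, so (3) has the form (1).

The blocks sum to $y(0)=0$ at time 0. Suppose that they sum to $y(t)$ at time $t$. If $\tau\ne\beta(t)$, then $\Delta_\tau\ge1$ and (3) gives 0. If $\tau=\beta(t)$, then $\Delta_\tau=0$ and (3) gives $y(t+1)$. Hence the blocks sum to $y(t+1)$. ∎

To output a coordinate of $y$, add a neuron that applies $\sigma$ to the corresponding sum. It displays that coordinate one step later.

We encode an infinite binary sequence $a=a_1a_2\ldots$ by reading it as a *decimal* fraction:

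$$[a]=\sum_{i\ge1}a_i10^{-i}\in[0,\tfrac19].$$

If $a_1=0$ then $[a]\le\frac1{90}$, and if $a_1=1$ then $[a]\ge\frac1{10}$. Therefore

$$a_1=\sigma(20[a]-1).\tag{4}$$

A *machine with lines* is a deterministic multitape Turing machine, started on blank tapes, whose transition at time $t$ may also depend on $u(t)$. It answers through two output bits of its state, as in Section 3.

**LEMMA 5.2.** *For every machine with lines there is a rational network that, on all input streams, gives the same output one step later.*

*Proof.* Write states and tape symbols as bit vectors, with the initial state and the blank equal to zero. Keep the scanned symbols in the state, and cut each binary track of each tape at the head. This gives two stacks per track, each an infinite binary sequence that is initially zero. A move of the head pushes on one stack and pops the other.

Let $y$ consist of the state bits and, for each stack $a$, its code $\xi=[a]$ and its top bit $a_1$. Let $\beta$ list the state bits, the top bits and the lines. Fixing $\beta$ fixes the transition. The new state bits are then constants. The new code $\xi'$ of a stack is

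$$(\xi+b)/10,\qquad 10\xi-a_1,\qquad\text{or}\qquad \xi,$$

according as the transition pushes $b$, pops, or leaves the stack alone, and here $b$ and $a_1$ are constants. These values lie in $[0,1]$, so $\sigma$ does not change them. By (4), the new top bit is $\sigma(20\xi'-1)$, and $20\xi'-1$ is affine in $\xi$. Thus $y$ obeys (2) with rational coefficients, and Lemma 5.1 applies. ∎

## 6. RATIONAL STOCHASTIC NETWORKS

We now prove the two inclusions of Theorem 2.

### 6.1. *From Advice to a Coin*

**LEMMA 6.1.** *Let $k,r\ge1$, and let $H$ be the number of ones in $100^{k+r}$ tosses of a coin of bias $p=[a]$. With probability at least $1-100^{-r}$, the integer nearest to $Z=H/10^{k+2r}$, written with $k$ decimal digits, is $a_1\ldots a_k$.*

*Proof.* The mean of $Z$ is $10^kp$, which is within $\frac19$ of the integer with digits $a_1\ldots a_k$. The variance of $Z$ is $100^{-r}p(1-p)\le100^{-r}/9$. By Chebyshev's inequality, $Z$ is within $\frac13$ of its mean with probability at least $1-100^{-r}$. Finally, $\frac13+\frac19<\frac12$. ∎

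*Proof that* $\mathrm{BPP}/\mathrm{log}^*\subseteq\text{S-net}_Q[\mathrm{poly}]$. Fix $\varepsilon>0$. Let $\mathcal M$ and $v$ decide $L$ with error less than $\varepsilon/2$, and choose $r$ with $100^{-r}<\varepsilon/2$.

All the strings $v(m)$ are prefixes of one infinite sequence $\alpha_1\alpha_2\ldots$. To mark where they end, let $e_i=1$ if some $v(m)$ has length $i$, and $e_i=0$ otherwise. Put

$$a=e_0\,\alpha_1e_1\,\alpha_2e_2\ldots.$$

Choose an integer $c$ such that $\ell(n)=c\lceil\log_2(n+1)\rceil\ge|v(n)|$ for all $n$. The first $k=2\ell(n)+1$ bits of $a$ display all advice strings of length at most $\ell(n)$. The longest of these is $v(m)$ for some $m\ge n$.

Take two stochastic lines, of biases $[a]$ and $\frac12$. A machine with lines does the following.

1. It copies $w$ to a tape.
2. It copies $100^{k+r}$ consecutive bits of the first line and finds $a_1\ldots a_k$ as in Lemma 6.1.
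3. It runs $\mathcal M$ on $w$ with the longest advice string displayed, taking the fair tosses from the second line. If the digits found are not all binary, or display no advice string, it rejects.

Since $k=O(\log n)$, every run takes polynomial time. A clock on separate tapes delays the answer to a polynomially bounded time that depends only on $n$. Step 2 fails with probability less than $\varepsilon/2$. The lines are independent, so when Step 2 succeeds, Step 3 errs with probability less than $\varepsilon/2$. Lemma 5.2 turns this machine into the required network. ∎

### 6.2. *From Coins to Advice*

**LEMMA 6.2.** *If the biases of $J$ independent bits are each changed by at most $\eta$, then the probability of any event changes by at most $J\eta$.*

*Proof.* Draw independent uniform $U_1,\ldots,U_J\in[0,1]$. In both experiments, let bit $j$ be 1 when $U_j$ is below its bias. The two versions of each bit differ with probability at most $\eta$. Apply the union bound. ∎

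*Proof that* $\text{S-net}_Q[\mathrm{poly}]\subseteq\mathrm{BPP}/\mathrm{log}^*$. Let a rational network with $s\ge1$ stochastic lines $\varepsilon$-recognize $L$ in time $T$, where $T$ is a polynomial with nonnegative integer coefficients. Fix $\delta>0$ with $\varepsilon+\delta<\frac12$, and put $k(n)=\lceil\log_2(sT(n)/\delta)\rceil$.

Fix binary expansions of $p_1,\ldots,p_s$, writing $1=0.11\ldots$. Let $v(n)$ list their first digits, then their second digits, and so on up to place $k(n)$. This is prefix advice of length $O(\log n)$.

Given $w$ and $v(m)$ with $m\ge n$, a Turing machine simulates the network for $T(n)$ steps, and accepts if the network does. It replaces each $p_i$ by its truncation to $k(m)$ places. To sample a bit with this bias, it tests whether a string of $k(m)$ fair bits lexicographically precedes the given digits.

The arithmetic is exact and takes polynomial time. Indeed, if $D$ is a common denominator of the weights, every neuron at time $t$ holds a multiple of $D^{-t}$ in $[0,1]$. By Lemma 6.2, the error probability is at most

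$$\varepsilon+sT(n)2^{-k(m)}\le\varepsilon+\delta<\tfrac12.$$

This completes the proof of Theorem 2. ∎

*Remark 6.3.* The last argument shows that $O(\log T)$ digits of each probability suffice for $T$ steps, which is Corollary 4.1 of [Sie99]. If the probabilities are rational, the machine can compute these digits itself. Together with Lemma 5.2, this shows that rational probabilities give exactly BPP.

*Remark 6.4.* One coin is enough. Put a 1 in front of $a$, so that $\frac1{10}\le p\le\frac19$. The parity of $j$ tosses has bias $\frac12-\frac12(1-2p)^j$, which is within $(4/5)^j$ of $\frac12$. By Lemma 6.2, parities of $O(\log n)$ fresh tosses can replace the fair bits of $\mathcal M$. Section 6.2 applies equally to machines. Hence polynomial-time bounded-error Turing machines with one real coin also recognize exactly BPP/log\*.

## 7. INTEGER AND REAL STOCHASTIC NETWORKS

### 7.1. *Integer Weights*

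*Proof of Theorem 1.* A finite automaton is a machine with lines and no tapes. Its maps $f_\tau$ are constant Boolean vectors, so Lemma 5.1 gives integer weights.

The converse is Rabin's argument [Rab63]. With integer weights all neurons are Boolean. The network, together with a record of its answer if one has been given, therefore has finitely many states. Let $\mu_w$ be the distribution of the state after $w$ has been read.

For each word $z$, the probability of accepting $wz$ is $\sum_q\mu_w(q)g_z(q)$, where $g_z(q)\in[0,1]$ does not depend on $w$. If exactly one of $wz$ and $w'z$ lies in $L$, it follows that $\|\mu_w-\mu_{w'}\|_1\ge1-2\varepsilon$. By compactness, a set of distributions that are pairwise this far apart is finite. So $L$ is regular by the Myhill–Nerode theorem. ∎

### 7.2. *Real Weights*

We fix the random bits, following Adleman [Ade78]. As in Bennett and Gill [BG81], one infinite choice serves all input lengths.

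*Proof of Theorem 3.* The first inclusion is immediate. For the second, let $\mathcal N$ $\varepsilon$-recognize $L$ in time $T$. Draw an infinite sequence $\rho_i$ from its $i$th stochastic line. On input $w$, run $\mathcal N$ a total of $cn$ times, each time on the next unused bits of the $\rho_i$, and take the majority answer.

The runs are independent. For a large enough integer $c$, the probability that at least half are wrong is at most

$$2^{cn}\bigl(\varepsilon(1-\varepsilon)\bigr)^{cn/2}\le8^{-n}.$$

Since $\sum_{n\ge1}2^n8^{-n}<1$, some choice of the $\rho_i$ is correct for every word. Fix such a choice.

We implement the procedure as a switched network. A machine with lines stores $w$, and counts the runs and the votes in unary. Extend its vector $y$ from Lemma 5.2 by $s$ further stacks and by the neurons $x$ of $\mathcal N$. Include the two output neurons of $\mathcal N$ in $\beta$. The first step loads the real constants $[\rho_i]$, and the corresponding top bits, into the new stacks.

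During a run, $x$ is updated by (1). The values of its lines come from the stored copy of $w$ and from popping the new stacks. As soon as $\mathcal N$ answers, $x$ is reset to 0 and held there until the next run, so the output neurons are always Boolean. All these updates have the form (2). Each run costs $T(n)+O(n)$ steps, including the rewinding of $w$. Lemma 5.1 now gives a deterministic real network that works in time $O(n^2+nT(n))$. ∎

## 8. A STRICTER CONVENTION ON ADVICE

Define BPP/log as in Definition 2.1, but without the prefix condition and only for $m=|w|$. Add the subscript KL, for Karp and Lipton, when $\mathcal M$ must have bounded error on *all* pairs $\langle w,v\rangle$, and so decides a language $B\in\mathrm{BPP}$. Each KL class is contained in the class without the subscript.

The distinction is well known [TV07, For06]. To our knowledge it is open whether $\mathrm{BPP}/\mathrm{log}=(\mathrm{BPP}/\mathrm{log})_{\rm KL}$. Theorem 2 under the stricter convention is equivalent to this equality.

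**PROPOSITION 8.1.** $\text{S-net}_Q[\mathrm{poly}]=(\mathrm{BPP}/\mathrm{log}^*)_{\rm KL}$ *if and only if* $\mathrm{BPP}/\mathrm{log}=(\mathrm{BPP}/\mathrm{log})_{\rm KL}$.

*Proof.* By Theorem 2 we may replace the network class by BPP/log\*. Entries of lists are written in a self-delimiting code of linear length.

Assume the second equality, and let $L\in\mathrm{BPP}/\mathrm{log}^*$. The language $\{w10^i:w\in L,\ i\ge0\}$ is in BPP/log, so it is decided by some $B\in\mathrm{BPP}$ with logarithmic advice $v$. As prefix advice for length $n$, list the strings $v(2^{2^j})$ from $j=0$ up to the first $j$ with $2^{2^j}>n$. This takes $O(\log n)$ bits. Given $w$ and any list, pad $w$ to the first length $2^{2^j}>|w|$ and query $B$ with entry $j$, rejecting if that entry is missing. This defines a BPP language, so $L\in(\mathrm{BPP}/\mathrm{log}^*)_{\rm KL}$.

Conversely, let $L$ be in BPP/log but not in $(\mathrm{BPP}/\mathrm{log})_{\rm KL}$. Enumerate all pairs $(B_j,c_j)$ of a BPP language and a positive integer. For each $j$ there are infinitely many $n$ such that no advice of length at most $c_j\log_2(n+1)$ makes $B_j$ agree with $L$ at length $n$. Otherwise we could repair $B_j$ at the finitely many exceptional lengths. Choose such a length $n_j$ for each $j$, with $n_1\ge2$ and $n_{j+1}\ge n_j^2$.

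Let $L'$ consist of the words of $L$ whose length is some $n_j$. By construction $L'$ is not in $(\mathrm{BPP}/\mathrm{log})_{\rm KL}$, and hence not in $(\mathrm{BPP}/\mathrm{log}^*)_{\rm KL}$. Yet $L'\in\mathrm{BPP}/\mathrm{log}^*$. The advice for length $n$ lists every $n_j\le n$ in binary, together with the advice of $L$ at that length. It has $O(\log n)$ bits, because $\sum_{n_j\le n}\log n_j\le2\log n$. ∎
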